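# Explaining threshold classifiers over arbitrary finite languages

Claude

*Autonomous unpublished manuscript*

## Highlights

- The dichotomy for finding one abductive explanation survives when the language of scoring functions is not closed under fixing arguments. The equivalence between abductive and contrastive explanations does not.
- The dichotomy extends from one explanation to any requested number, with quasi-polynomial time on the easy side.
- On every finite domain, a single non-modular function makes finding a minimum-cardinality explanation NP-hard.

## Abstract

Cooper and Marques-Silva proved that finding one explanation of a threshold classifier is either polynomial-time or NP-hard, provided that its score is built from a finite language closed under fixing arguments. We remove this proviso for abductive explanations. Our dichotomy also allows arbitrary constraints between features, as long as the scoring functions distinguish the domain values. We then classify the problem of returning $K$ explanations of an unconstrained classifier. For abductive explanations, it is solvable in quasi-polynomial time if the minimisers of every score form a Cartesian product, and is NP-hard otherwise. For contrastive explanations over closed languages, the criterion is that every local minimum is global. Strictly monotone languages admit polynomial delay. Finally, we show that finding a minimum-cardinality explanation is NP-hard for every non-modular language. This was known for closed boolean $\{0,1\}$-valued languages and for languages containing all unary functions.

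*Keywords:* explanations, complexity dichotomy, valued constraint satisfaction, enumeration

## 1. Introduction: Explanations without closure

A formal explanation of a decision is a set of features whose effect on that decision can be proved [1, 2]. We study explanations of threshold classifiers. The features $\mathcal A=\{1,\dots,n\}$ range over a finite domain $D$, and a vector $\mathbf x$ is classified positively when its score $f(\mathbf x)$ exceeds a threshold $t$. A conjunction of constraints $C$ may restrict the possible vectors. Given a vector $\mathbf v$ satisfying $C$, write

$$\ell(S)=\min\{f(\mathbf x): C(\mathbf x),\ x_i=v_i\text{ for all }i\in S\}.$$

The function $\ell$ is non-decreasing. We call $S$ *sufficient* if $\ell(S)>t$.

**Definition 1.** Suppose that $f(\mathbf v)>t$. An *abductive explanation* (AXp) is a subset-minimal sufficient set. A *contrastive explanation* (CXp) is a subset-minimal set $Y$ such that $\ell(\mathcal A\setminus Y)\le t$.

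Cooper and Marques-Silva [3] considered scores that are sums of functions from a finite language $\mathcal L$. Their Theorem 5 says that finding one AXp is in FP or NP-hard if $\mathcal L$ is closed under fixing arguments. In the constrained case, their proof applies closure to the constraints as well. Closure makes explaining equivalent to minimising the score, and the dichotomy for minimisation then applies. Without closure, this equivalence breaks down.

**Example 1.** A firm assigns each employee $i$ to one of two shifts, $x_i\in\{0,1\}$. When an audit flag $z$ is set, an alert is raised if too many incompatible pairs share a shift. The score is a sum of copies of $z\cdot[x_i=x_j]$. Every sum of copies of this function has minimum $0$, so minimisation is trivial. Nevertheless, Theorem 1 will show that finding one AXp is NP-hard.

We strengthen the classification of [3] in three ways.

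First, we prove the dichotomy for one AXp with no closure assumption on $\mathcal L$ (Theorem 1). The constraints need not be closed either, provided that $\mathcal L$ distinguishes the domain values. In particular, the result covers all unconstrained languages and all constrained languages on a boolean domain.

Second, we pass from one explanation to any requested number (Theorem 2). Explanations of linear classifiers can be listed with polynomial delay [4], whereas listing is NP-hard for general monotone classifiers [5]. Whether other families allow polynomial delay is left open in [3]. We determine which languages make listing NP-hard, give a quasi-polynomial algorithm for all the others, and obtain polynomial delay for strictly monotone languages. The closest earlier algorithm is that of Boros, Elbassioni, Gurvich and Khachiyan [6], which generates the minimal solutions of a polymatroid inequality in incremental quasi-polynomial time. Our easy cases are not confined to polymatroids.

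Third, we complete the classification for minimum-cardinality explanations (Theorem 3). Theorems 7 and 8 of [3] prove hardness for non-modular languages that either are closed, boolean and $\{0,1\}$-valued, or contain all unary functions. Hardness is also known for neural networks [7], even with interactions of constant order [8]. We show that any one non-modular function suffices.

Section 2 fixes terminology and Section 3 shows how to simulate constants. Sections 4, 5 and 6 prove the three theorems. Section 7 describes what remains open.

## 2. Definitions

Throughout, $\mathcal L$ is a finite set of rational-valued functions on powers of $D$, and $\Gamma$ is a finite set of relations on $D$. After scaling, we assume that all function values and thresholds are integers.

A *term* is a function of $\mathcal L$ applied to a tuple of features, not necessarily distinct. A *score* is a sum of $m$ terms, with repetitions allowed. In a term or score *with constants*, arguments may also be elements of $D$. Allowing constants amounts to closing $\mathcal L$ under fixing arguments. When a construction uses non-negative rational weights, we clear denominators and repeat terms.

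Let $R=m\max_{g\in\mathcal L}\|g\|_\infty$. Since $|f|\le R$, we may assume that $|t|\le R+1$. The constraints $C$ are built from relations in $\Gamma$. We always require that the vector $\mathbf v$ being explained satisfies them, since it represents an actual input.

We treat only positive decisions. A negative decision $f(\mathbf v)\le t$ is the positive decision $-f(\mathbf v)>-t-1$, so each result applies to negative decisions after negating $\mathcal L$. As in [3], NP-hardness refers to polynomial-time Turing reductions.

Let $\mathcal U$ be the finite set of unary functions given by terms with constants that contain a single feature, possibly repeated. The *profile* of $a\in D$ is the vector $p_a=(u(a))_{u\in\mathcal U}$. Values with equal profiles are interchangeable in every score. We call $\mathcal L$ *separating* if all profiles are distinct. By choosing rapidly increasing positive integer coefficients, we fix a combination $u^*$ of the functions in $\mathcal U$ such that

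$$u^*(a)=u^*(b)\iff p_a=p_b. \tag{1}$$

A function is *modular* if it is a sum of unary functions. Equivalently, all its *mixed differences*

$$g(a,b)-g(a,b')-g(a',b)+g(a',b')$$

vanish, for every pair of arguments and every way of fixing the others.

For a finite set $\Lambda$ of functions on a finite domain with values in $\mathbb Q\cup\{\infty\}$, the problem $\mathrm{CFN}(\Lambda)$ asks whether a sum of functions from $\Lambda$ has minimum at most a given number. We use two published results.

- Every $\mathrm{CFN}(\Lambda)$ is in P or NP-hard [9, 10, 11].
- If all values are finite, then $\mathrm{CFN}(\Lambda)$ is in P when $\Lambda$ has a binary symmetric fractional polymorphism, and is NP-hard otherwise [12].

## 3. Simulating constants

Replacing a constant by a feature is unsafe, because an explanation need not keep that feature fixed. For AXp's, the remedy is to make changing the feature so harmful that every sufficient set must contain it.

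**Proposition 1.** *An instance whose score has constants can be transformed in polynomial time into one without constants, with the same constraints, whose AXp's are exactly the sets*

$$P\cup Q\qquad(P\text{ an AXp of the original instance},\ Q\in\mathcal Q).$$

*Here $\mathcal Q$ is a non-empty family of sets of new features that depends only on $\mathcal L$.*

*Proof.* Call $a\in D$ *dominant* if replacing one argument of a function of $\mathcal L$ by $a$ never increases its value. Replace each constant $a$ by a new feature $z_a$, whose value in $\mathbf v$ is $a$.

For each non-dominant $a$ there are a function $g_a\in\mathcal L$, a value $b_a$ and a tuple $\mathbf c_a$ such that $g_a(b_a,\mathbf c_a)<g_a(a,\mathbf c_a)$, where we display the relevant argument first. Introduce further new features $\mathbf w_a$, with values $\mathbf c_a$ in $\mathbf v$, and put

$$H=\sum_{a\text{ non-dominant}}g_a(z_a,\mathbf w_a).$$

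With $M=2R+1$, add $MH$ to the score and $MH(\mathbf v)$ to the threshold. Call a set $Q$ of new features *safe* if the minimum of $H$ with $Q$ fixed is $H(\mathbf v)$. The set of all new features is safe.

Let $P$ be a set of old features. If $Q$ is not safe, keep all old features at $\mathbf v$ and lower $H$ by at least $1$. The score is then at most $MH(\mathbf v)-R-1$, so $P\cup Q$ is not sufficient.

If $Q$ is safe, it contains every non-dominant $z_a$, since changing that feature alone can lower $H$. A dominant $z_a$ does not occur in $H$, and resetting it to $a$, one occurrence at a time, cannot increase the score. The minimum score with $P\cup Q$ fixed is therefore $\ell(P)+MH(\mathbf v)$.

Thus $P\cup Q$ is sufficient exactly when $P$ is sufficient in the original instance and $Q$ is safe. Take $\mathcal Q$ to be the family of minimal safe sets. □

For small CXp's, we can instead dilute the influence of the new features.

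**Proposition 2.** *Deciding whether a score with constants has a CXp of size at most $k\le n$ reduces in polynomial time to the same problem without constants.*

*Proof.* Let $N=4kR+1$. Let $f'$ be the sum of $N$ copies of $f$. The copies share the original features, but each has its own features in place of the constants. Extend $\mathbf v$ by the values of these constants and set $t'=Nt+2kR$. Then $f'(\mathbf v)\ge N(t+1)>t'$.

If at most $k$ features change, then $f'$ differs from $Nf(\mathbf x)$ by at most $2kR$. Hence $f'\le t'$ implies $Nf(\mathbf x)<N(t+1)$, and so $f(\mathbf x)\le t$. Conversely, $f(\mathbf x)\le t$ gives $f'\le t'$ when the new features are left unchanged. □

## 4. A dichotomy for one abductive explanation

Let $\mathrm{AExpl}(\mathcal L,\Gamma)$ be the problem of finding one AXp. Let $\mathrm{Test}(\mathcal L,\Gamma)$ be the problem of deciding whether $\ell(S)>t$, given $f,C,\mathbf v,t$ and $S$.

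We first classify the test. Because a solution $\mathbf v$ of the constraints is supplied, each feature has a *sort*, namely its value in $\mathbf v$. We record sorts in an enlarged domain, in the manner of the lifted languages of [9].

Regard each relation as a $\{0,\infty\}$-valued function. For each $g\in\mathcal L\cup\Gamma$ and each tuple $\mathbf a$ with $g(\mathbf a)<\infty$, define a function over $D\times D$ by

$$g_{\mathbf a}\big((b_1,x_1),\dots,(b_r,x_r)\big)=\begin{cases}g(\mathbf x)&\text{if }\mathbf b=\mathbf a,\\ \infty&\text{otherwise.}\end{cases}$$

Let $\Lambda(\mathcal L,\Gamma)$ consist of these functions and the unary relations $\{(a,a)\}$ for $a\in D$.

**Proposition 3.** *$\mathrm{Test}(\mathcal L,\Gamma)$ and $\mathrm{CFN}(\Lambda(\mathcal L,\Gamma))$ are polynomial-time equivalent.*

*Proof.* Given a test, replace each term or constraint $g$ by $g_{\mathbf a}$, where $\mathbf a$ is the restriction of $\mathbf v$ to its scope. Impose $\{(v_i,v_i)\}$ on each $i\in S$. The minimum of the resulting instance is $\ell(S)$.

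Conversely, each function in a CFN instance prescribes a sort for each of its variables. If two prescriptions conflict, the minimum is infinite. Otherwise the sorts define a vector $\mathbf v$ satisfying the constraints, and the instance arises from a test as above. □

The next reduction is the main step. Constraints allow an explanation to fix a feature indirectly, by fixing its neighbours, so we can no longer dictate which features it contains. We read the answer from the number of copies of the instance that it meets.

**Proposition 4.** *If $\mathcal L$ is separating, then $\mathrm{Test}(\mathcal L,\Gamma)$ reduces to $\mathrm{AExpl}(\mathcal L,\Gamma)$ for every $\Gamma$.*

*Proof.* By Proposition 1, we may use constants in the score, though not in the constraints. We may assume that $-R\le t<f(\mathbf v)$, since otherwise the test is trivial.

For each $a\in D$, merge the features of $S$ having value $a$ into one feature $y_a$, creating it if there are none. This does not change $\ell(S)$. Write the score and constraints as $f(\mathbf y,\mathbf x)$ and $C(\mathbf y,\mathbf x)$, and let $\mathbf y^0$ be the value of $\mathbf y$ in $\mathbf v$.

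By (1), there are positive integers $\lambda_a$, depending only on $\mathcal L$, for which $h(\mathbf y)=\sum_a\lambda_a u^*(y_a)$ is injective. Put

$$\theta=|D|^{|D|},\qquad N=\theta\,(f(\mathbf v)-t)+1,\qquad M=N(2R+1).$$

Take $N$ copies $\mathbf x^1,\dots,\mathbf x^N$ of $\mathbf x$, impose $C(\mathbf y,\mathbf x^j)$ for every $j$, and define

$$f'=Mh(\mathbf y)+\sum_{j=1}^N f(\mathbf y,\mathbf x^j),\qquad t'=Mh(\mathbf y^0)+N(t+1)-1.$$

Repeating $\mathbf v$ on all copies gives a feasible, positively classified vector. Let $P$ be any AXp of this decision. We claim that

$$\ell(S)>t\iff P\text{ meets at most }\theta\text{ of the copies }\mathbf x^j.$$

Suppose that $\ell(S)>t$. Every feasible vector with $\mathbf y=\mathbf y^0$ then has $f'>t'$. By the choice of $M$, we also have $f'>t'$ whenever $h(\mathbf y)>h(\mathbf y^0)$, and $f'\le t'$ whenever $h(\mathbf y)<h(\mathbf y^0)$. Since $h$ is injective, a set is sufficient exactly when fixing it excludes every $\mathbf y$ with $h(\mathbf y)<h(\mathbf y^0)$.

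There are at most $\theta$ such tuples. The copies are independent once $\mathbf y$ is given. Hence $P$ excludes each such tuple either by fixing some $y_a$, or by leaving one particular copy with no feasible completion. Keeping only the $y_a$ in $P$ and the features of $P$ in those copies gives a sufficient set. By minimality, $P$ meets at most $\theta$ copies.

Now suppose that $\ell(S)\le t$ and that $P$ meets at most $\theta$ copies. Keep $\mathbf y$ and those copies at their original values. Give every other copy a feasible assignment of score at most $t$. Then

$$f'\le Mh(\mathbf y^0)+Nt+\theta\,(f(\mathbf v)-t)=t',$$

contradicting the sufficiency of $P$. □

**Theorem 1.** *Suppose that $\mathcal L$ is separating, or that $\Gamma$ is closed under fixing arguments (for example, $\Gamma=\emptyset$). Then $\mathrm{AExpl}(\mathcal L,\Gamma)$ is polynomial-time equivalent to $\mathrm{CFN}(\Lambda(\mathcal L,\Gamma))$. In particular, it is in FP or NP-hard.*

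*Proof.* Greedy deletion finds an AXp with $n$ tests. If $\mathcal L$ is separating, Proposition 4 gives the converse reduction.

If $\Gamma$ is closed, we follow [3]. Assuming $f(\mathbf v)>t$, substitute the values of the features in $S$ into the score and constraints. Then $S$ is sufficient exactly when the empty set is the unique AXp of the new instance. Proposition 1 removes the constants from its score.

In both cases, Proposition 3 and the dichotomy for CFN complete the proof. □

On a boolean domain, a non-separating language contains only constant functions and is trivial to explain. The dichotomy therefore holds there for every pair $(\mathcal L,\Gamma)$.

When $\Gamma=\emptyset$, the test is minimisation of a score with constants. The criterion is then that the closure of $\mathcal L$ has a binary symmetric fractional polymorphism. In Example 1, fixing $z=1$ turns the test into Max-Cut, which proves the hardness claimed there.

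For closed languages, the tractable cases for AXp's and CXp's coincide [3, Theorem 4]. That result does need closure, unless P = NP.

**Example 2.** Let $D=\{0,1,2,3\}$ and $\mathcal L=\{g\}$, where $g(s,x)=x$ if $s=1$ and $g(s,x)=0$ otherwise. Let $\Gamma$ contain the single relation $\{(2,3),(3,2),(3,3)\}$. The language is separating.

Given a graph on $n$ vertices, constrain every edge, and take $f=\sum_i g(s,x_i)$ and $\mathbf v=(1,3,\dots,3)$. Then $\ell(\{s\})-2n$ is the size of a minimum vertex cover. By Proposition 4, finding an AXp is NP-hard.

In contrast, consider any instance over $(\mathcal L,\Gamma)$, and let $Z=\{i:v_i=1\}$. These features occur in no constraint, and setting them all to $0$ gives the least possible score, $0$. So if any CXp exists, one lies inside $Z$. When only features in $Z$ may change, it is optimal to give them the dominant value $0$. Greedy deletion therefore finds a CXp in polynomial time.

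## 5. Listing explanations

In the rest of the paper there are no constraints. The *listing problem* takes an instance and an integer $K$ in unary. It asks for $K$ distinct explanations, or all of them if there are fewer. The problem of finding one explanation is the case $K=1$.

**Definition 2.** A language is *rectangular* if the minimisers of every score with constants form a Cartesian product. It is *unimodal* if, for every score with constants, every local minimum is a global minimum. Here a local minimum is a vector whose score cannot be lowered by changing one feature.

To treat both kinds of explanation together, set

$$\varphi(S)=\ell(S),\quad \tau=t+1\quad\text{for AXp's;}\qquad \varphi(S)=-\ell(\mathcal A\setminus S),\quad \tau=-t\quad\text{for CXp's.}$$

In each case $\varphi$ is non-decreasing. Call $S$ *valid* if $\varphi(S)\ge\tau$. The explanations are the minimal valid sets.

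### 5.1. Intractable languages

Hardness comes from two features that have an effect together but none separately. Let $h(x,y)$ be a score with constants on two features, and let $a,b,e,e'\in D$. We call $h$ an *abductive gadget* if

$$h(e,e')=h(a,e')=h(e,b)=\min h<h(a,b). \tag{2}$$

We call it a *contrastive gadget* if $(a,b)$ is a local minimum and

$$h(a,b)=h(e,b)=h(a,e')>h(e,e')=\min h. \tag{3}$$

An abductive gadget violates rectangularity, and a contrastive gadget violates unimodality.

To prove the converses, we use the geometry of unary functions, which also plays a central role in [12]. Let

$$\Pi=\operatorname{conv}\{p_a:a\in D\}+\mathbb R_{\ge0}^{\mathcal U}.$$

Choose $E\subseteq D$ containing one value for each vertex of $\Pi$. We need three standard consequences of this definition.

1. Every profile is coordinatewise at least a convex combination of vertices. Hence, in any score with constants, any one feature can be moved into $E$ without increasing the score.
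2. Each face of $\Pi$ is *exposed* by a non-negative rational combination of functions in $\mathcal U$. That is, the minimisers of this combination are the values whose profiles lie in the face.
3. The vertices and bounded edges of $\Pi$ form a connected graph.

**Proposition 5.** *Either gadgets of both kinds exist, or every score with constants is modular on $E^n$.*

*Proof.* Suppose that the second alternative fails. Then some term with constants $g(x,y)$ has a non-zero mixed difference on $E\times E$. Mixed differences add along paths, so by fact 3 it has a non-zero mixed difference $\Delta$ on a pair of bounded edges of $\Pi$.

Parametrise these edges by $s,s'\in[0,1]$. Fixing either feature of $g$ gives a member of $\mathcal U$. Thus, for values whose profiles lie on the two edges,

$$g=g_0+\alpha s+\beta s'+\Delta ss'.$$

Reversing one edge changes the sign of $\Delta$.

Functions exposing the two ends of an edge are affine along it, with slopes of opposite signs. Adding suitable multiples of them cancels $\alpha$ and $\beta$. Next add large multiples of functions exposing the edges themselves. Up to an additive constant, the resulting score equals $\Delta ss'$ on the two edges, and elsewhere exceeds all these values.

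For $\Delta>0$, it satisfies (2) with $(a,b)$ at $s=s'=1$ and $(e,e')$ at $s=s'=0$. For $\Delta<0$, exchanging these two points gives a contrastive gadget. □

**Proposition 6.** *A non-rectangular language has an abductive gadget. A non-unimodal language has a contrastive gadget.*

*Proof.* By Proposition 5, we may assume that all scores with constants are modular on $E^n$. Write $\mathbf x[i\leftarrow a]$ for $\mathbf x$ with coordinate $i$ replaced by $a$.

Suppose that there is no abductive gadget, and consider any score with constants. Fixing all features but two gives the following rule: if $\mathbf x$, $\mathbf x[i\leftarrow a]$ and $\mathbf x[j\leftarrow b]$ are minimisers, with $i\ne j$, then making both changes also gives a minimiser. By induction, the rule extends to changes in any number of distinct coordinates.

By fact 1 there is a minimiser $\mathbf z\in E^n$. Let $a$ be the $i$th coordinate of any minimiser. Moving first the other coordinates and then coordinate $i$ into $E$, we obtain a minimiser $\mathbf x\in E^n$ such that $\mathbf x[i\leftarrow a]$ is also a minimiser.

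By modularity, the minimisers in $E^n$ form a product. We can therefore walk from $\mathbf x$ to $\mathbf z$ through minimisers, one coordinate at a time. The rule shows that, after each step, setting coordinate $i$ to $a$ still gives a minimiser. Hence $\mathbf z[i\leftarrow a]$ is a minimiser. Combining such changes shows that the set of minimisers is the product of its projections. So the language is rectangular.

Now suppose that some score has a local minimum $\mathbf x$ that is not global. Choose $\mathbf x$ with as few coordinates outside $E$ as possible. A local minimum in $E^n$ is global, by modularity and fact 1, so some coordinate $a=x_i$ lies outside $E$.

By fact 1 there is $d\in E$ such that $\mathbf x[i\leftarrow d]$ has the same score as $\mathbf x$. By the choice of $\mathbf x$, this new vector can be improved by changing one feature $j$, and necessarily $j\ne i$. Let $b=x_j$. Fix the other features and subtract a constant to obtain $h_0(x,y)$ with

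$$h_0(a,b)=h_0(d,b)=0,\qquad h_0(\cdot,b)\ge0,\qquad h_0(a,\cdot)\ge0,\qquad \min_y h_0(d,y)<0.$$

Let $\lambda\ge0$ be largest such that $h_0(a,y)+\lambda h_0(d,y)\ge0$ for all $y$. Equality holds at some $y^*$ with $h_0(d,y^*)<0$. Put $h_1(x,y)=h_0(x,y)+\lambda h_0(d,y)$. Then $h_1(\cdot,b)$ and $h_1(a,\cdot)$ are non-negative, and

$$h_1(a,b)=h_1(d,b)=h_1(a,y^*)=0>h_1(d,y^*).$$

Finally, put $h(x,y)=h_1(x,y)+M\big(h_1(x,b)+h_1(a,y)\big)$. The point $(a,b)$ is a local minimum of value $0$, and $\min h<0$. For large $M$, any minimiser $(e,e')$ has $h_1(e,b)=h_1(a,e')=0$. This gives (3). □

Following the usual approach to hardness of generation [13], we now build instances with a short list of obvious explanations and one further explanation that is hard to detect.

**Proposition 7.** *Listing AXp's is NP-hard if $\mathcal L$ is not rectangular. Listing CXp's of scores with constants is NP-hard if $\mathcal L$ is not unimodal.*

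*Proof.* It is NP-complete to decide whether a bipartite graph contains a biclique with at least $q$ edges [14]. We may assume that $q\ge1$ and that the number $J$ of non-adjacent left–right pairs is positive.

Give weight $w_{ij}=1$ to each edge and $w_{ij}=q$ to each of these $J$ pairs. With the appropriate gadget $h$, let $f=\sum w_{ij}h(x_i,x_j)$. Let $\mathbf v$ equal $a$ on the left and $b$ on the right.

Whichever features are fixed, assigning $e$ to the free left features and $e'$ to the free right features minimises all summands simultaneously. Thus, in both cases, there is a constant $\gamma>0$ such that

$$\varphi(S)=\varphi(\emptyset)+\gamma\sum_{i,j\in S}w_{ij},$$

where the sum is over left–right pairs. Choose the threshold so that $\tau=\varphi(\emptyset)+\gamma q$. Since $\varphi(\emptyset)<\tau\le\varphi(\mathcal A)$, the decision is positive.

The $J$ non-adjacent pairs are explanations. There is another explanation exactly when some valid set contains none of these pairs, that is, when the required biclique exists. Taking $K=J+1$ decides this. For AXp's, remove the constants by Proposition 1 and take $K=J|\mathcal Q|+1$. □

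### 5.2. Tractable languages

In the remaining cases, $\varphi$ can be evaluated in polynomial time. Indeed, Proposition 5 gives modularity on $E^n$, so by fact 1 the free features can be optimised independently over $E$.

We also need a quantitative form of Definition 2. It is a relaxation of submodularity, similar in spirit to the submodularity ratio of [15]. Write $\varphi(X\mid S)=\varphi(S\cup X)-\varphi(S)$.

**Proposition 8.** *Consider AXp's over a rectangular language, or CXp's over a unimodal language. There is a constant $c\ge1$, depending only on the language, such that every score with constants and all sets $S,X,Y$ satisfy*

$$\varphi(X\cup Y\mid S)\le c\,\big(\varphi(X\mid S)+\varphi(Y\mid S)\big). \tag{4}$$

*Proof.* We first show that the left side vanishes whenever $\varphi(X\mid S)=\varphi(Y\mid S)=0$.

For AXp's, fix the features in $S$. One minimiser agrees with $\mathbf v$ on $X$, and another agrees with it on $Y$. By rectangularity, some minimiser does both.

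For CXp's, fix the features outside $S\cup X\cup Y$. Take a best vector among those differing from $\mathbf v$ only on $S$. Changing one more feature gives a vector differing from $\mathbf v$ only on $S\cup X$ or only on $S\cup Y$, so it cannot lower the score. By unimodality, our vector is a global minimum.

To obtain a uniform constant, choose vectors $\mathbf x^0,\dots,\mathbf x^3$ attaining the values of $\varphi$ at $S$, $S\cup X$, $S\cup Y$ and $S\cup X\cup Y$. The *type* of feature $i$ consists of $v_i,x_i^0,\dots,x_i^3$ and its membership of $S,X,Y$. Merge features of equal type. Merging cannot lower a minimum, and the four chosen vectors survive, so the four values of $\varphi$ are unchanged.

There are finitely many possible sets of types. Fix one. It determines $\mathbf v$, the three sets and the four vectors. A score is now described by a non-negative weight for each of finitely many possible terms.

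The weight vectors for which all four $\mathbf x^j$ are optimal form a rational polyhedral cone, generated by finitely many integer vectors. On this cone, both sides of (4) are linear and non-negative. Each generator is a score, so its left side vanishes whenever its right side does. Hence one constant works for all generators, and by linearity for the whole cone. Take the largest constant over all sets of types. □

The algorithm repeatedly shrin* the gap to the threshold by a constant factor, an idea that also underlies the polymatroid inequality of [6]. Given a list $\mathcal B$ of explanations, call a set *fresh* if it contains no member of $\mathcal B$. A new explanation exists exactly when a fresh valid set exists, and greedy deletion extracts one from any such set.

**Proposition 9.** *Under the hypotheses of Proposition 8, one can find an explanation outside $\mathcal B$, or determine that none exists, with $(n|\mathcal B|+n+2)^{O(\log(m+1))}$ evaluations of $\varphi$.*

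*Proof.* We explore a tree of sets, starting from $\emptyset$. Valid sets are leaves. At an invalid set $I$, put $\delta=\tau-\varphi(I)$ and

$$W=\{y\in\mathcal A:\varphi(\{y\}\mid I)\le\delta/(2c)\}.$$

Note that $I\subseteq W$. Consider the sets

$$I\cup\{y\}\quad(y\in\mathcal A),\qquad W,\qquad I\cup(B\setminus\{y\})\quad(y\in B\in\mathcal B).$$

The children of $I$ are those that increase $\varphi$ by at least $\delta/(2c)$. The gap $\delta$ is a positive integer, is initially $O(m)$, and is multiplied by at most $1-1/(2c)$ at each step. The tree therefore has the stated size.

Suppose that a fresh valid set exists, and enlarge it to a maximal fresh set $X$. We show that every invalid node $I\subseteq X$ has a child contained in $X$.

If some $y\in X$ lies outside $W$, take $I\cup\{y\}$. If $X=W$, take $W$, which is valid. Otherwise there is $y\in W\setminus X$. By maximality, $X\cup\{y\}$ contains some $B\in\mathcal B$, and $y\in B$. Inequality (4) gives

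$$\delta\le\varphi(B\mid I)\le c\,\varphi(B\setminus\{y\}\mid I)+\delta/2.$$

Thus $I\cup(B\setminus\{y\})$ is a child, and it lies in $X$.

Some valid leaf is therefore contained in $X$, and so is fresh. □

Propositions 7 and 9 give the classification.

**Theorem 2.** *Let $\mathcal L$ be any finite rational-valued language on a finite domain, and let $N$ denote the input size, including $K$ in unary.*

1. *Listing AXp's is solvable in time $N^{O(\log N)}$ if $\mathcal L$ is rectangular, and is NP-hard otherwise.*
2. *Suppose that $\mathcal L$ is closed under fixing arguments. Listing CXp's is solvable in time $N^{O(\log N)}$ if $\mathcal L$ is unimodal, and is NP-hard otherwise.*

The two alternatives are exclusive unless every problem in NP has a quasi-polynomial algorithm.

### 5.3. Polynomial delay

For a natural family of non-linear classifiers, a single step of the search is enough. We use the standard method of traversing a graph of solutions [16].

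**Proposition 10.** *Suppose that $D$ is totally ordered and every function in $\mathcal L$ is strictly increasing in each argument. Then both AXp's and CXp's can be listed with polynomial delay.*

*Proof.* Free features are optimally set to the least value of $D$. We may ignore features that already have this value in $\mathbf v$, and features that occur in no term. Let $d_i$ be the number of terms containing feature $i$. For an integer $c$ depending only on $\mathcal L$,

$$d_i\le\varphi(\{i\}\mid S)\le c\,d_i\qquad(i\notin S).$$

Given an explanation $B$, form all sets

$$(B\setminus\{y\})\cup\{i:d_i<d_y\}\cup T\qquad(y\in B,\ |T|\le c).$$

Reduce each valid one to an explanation by greedy deletion. The results are the *neighbours* of $B$.

We claim that a non-empty incomplete list $\mathcal B$ has a neighbour outside it. Choose a maximal fresh set $X$ that is valid. Since $\mathcal B$ is non-empty, $X\ne\mathcal A$. Choose $y\notin X$ with $d_y$ least, and $B\in\mathcal B$ with $y\in B\subseteq X\cup\{y\}$.

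The set $I=(B\setminus\{y\})\cup\{i:d_i<d_y\}$ lies in $X$. Since $I\cup\{y\}$ is valid, $\tau-\varphi(I)\le c\,d_y$. Each further feature of $X$ contributes at least $d_y$. Adding $c$ of them, or all of them if there are fewer, therefore gives a valid subset of $X$. This proves the claim.

Start from any explanation, if one exists, and maintain a queue and a dictionary of discovered explanations. Output each explanation when it leaves the queue, then insert its undiscovered neighbours. There are polynomially many neighbours, so the delay is polynomial. □

## 6. Minimum-cardinality explanations

A non-modular function may have its non-zero mixed difference on different values for its two arguments. We therefore reduce from a problem on bipartite graphs. The reductions below adapt the incidence-graph arguments used for densest subgraphs [17] and partial vertex covers [18]. Let $\eta(S)$ count the edges with both ends in $S$.

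**Proposition 11.** *For each sign $\sigma\in\{+1,-1\}$, the following problem is NP-hard. Given a bipartite graph and integers $r_i$, $w>0$, $k$ and $q$ in unary, decide whether some set of $k$ nodes satisfies*

$$Q_\sigma(S):=\sum_{i\in S}r_i+\sigma w\,\eta(S)\ge q.$$

*Proof.* We reduce from deciding whether a graph with vertex set $V$ has a clique of size $s$, where $4\le s\le|V|$. Use its vertex–edge incidence graph.

For $\sigma=+1$, give vertex nodes weight $0$ and edge nodes weight $-1$. Set $w=1$, $k=s+\binom s2$ and $q=\binom s2$. A selected edge node contributes $1$ if both its ends are selected, and at most $0$ otherwise. A solution thus contains at least $\binom s2$ edges on at most $s$ vertices, which is a clique. Conversely, a clique together with its edges is a solution.

For $\sigma=-1$, give vertex nodes weight $1$ and edge nodes weight $0$. Set $w=|V|+1$, $k=|V|-s+\binom s2$ and $q=|V|-s$. A solution has $\eta(S)=0$, and $T=V\setminus S$ has size at most $s$. The selected edges lie inside $T$, and there are $\binom s2-s+|T|$ of them. Hence

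$$\binom{|T|}2-|T|\ge\binom s2-s.$$

As $s\ge4$, this forces $|T|=s$, and $T$ is a clique. Conversely, the edges of a clique together with the vertices outside it form a solution. □

**Theorem 3.** *Let $\mathcal L$ be any finite rational-valued language on a finite domain. If all its functions are modular, minimum-cardinality AXp's and CXp's of positive and negative decisions can be found in polynomial time. Otherwise all four problems are NP-hard.*

*Proof.* The modular case is [3, Theorem 6]. For hardness, negation preserves non-modularity, so it suffices to treat positive decisions. By Propositions 1 and 2, we may use constants.

Fix all but two arguments of a non-modular function to obtain a non-modular $g(x,y)$. Let $e$ minimise the function $u^*$ of (1). There are $a,b$ with

$$\Delta=g(a,b)-g(a,e)-g(e,b)+g(e,e)\ne0,$$

since otherwise $g$ would be modular. Neither $a$ nor $b$ has the profile of $e$. Hence $u^*(a)>u^*(e)$ and $u^*(b)>u^*(e)$. Let $\sigma$ be the sign of $\Delta$.

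Take an instance of Proposition 11 with $n$ nodes; we may assume that $k<n$. Let $\mathbf v$ equal $a$ on the left and $b$ on the right, and put

$$f(\mathbf x)=w\sum_{ij\text{ an edge}}g(x_i,x_j)+\sum_i\lambda_i u^*(x_i).$$

If every $\lambda_i$ exceeds $2wn\|g\|_\infty$, then $e$ is an optimal value for each free feature, whatever the other features are. Consequently,

$$\ell(S)=\ell(\emptyset)+\sum_{i\in S}\big(\lambda_i(u^*(v_i)-u^*(e))+\beta_i\big)+\Delta w\,\eta(S),$$

where the polynomially bounded integers $\beta_i$ do not depend on the $\lambda_i$. We can thus give the coefficient of each $i$ any sufficiently large integer value. The required $\lambda_i$ have a fixed common denominator, which we clear by scaling the score and threshold.

Let $M$ be a sufficiently large, polynomially bounded integer. In particular, take $M>2|\Delta|(|q|+\max_{S,\pm}|Q_{\pm1}(S)|)$.

For AXp's, choose coefficients $M+|\Delta|r_i$, so that

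$$\ell(S)=\ell(\emptyset)+M|S|+|\Delta|Q_\sigma(S).$$

Set $t=\ell(\emptyset)+Mk+|\Delta|q-1$. There is a sufficient set of size at most $k$ exactly when some set of size $k$ has $Q_\sigma(S)\ge q$.

For CXp's, choose coefficients $M-|\Delta|r_i$, so that

$$\ell(S)=\ell(\emptyset)+M|S|-|\Delta|Q_{-\sigma}(S).$$

Set $t=\ell(\emptyset)+Mk-|\Delta|q$. There is a CXp of size at most $n-k$ exactly when some set of size $k$ has $Q_{-\sigma}(S)\ge q$.

In both cases $f(\mathbf v)>t$, because $k<n$. Proposition 11 applies to either sign, which completes the proof. □

## 7. Discussion and Conclusion

Finding one explanation, listing explanations and finding a smallest explanation have different tractability boundaries. Table 1 illustrates this for positive decisions over boolean languages consisting of one function.

| Function | One AXp | Listing AXp's | Listing CXp's (with constants) | Smallest AXp or CXp |
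|---|---|---|---|---|
| $x+y$ | FP | polynomial delay | polynomial delay | FP |
| $x+y+xy$ | FP | polynomial delay | polynomial delay | NP-hard |
| $x\vee y$ | FP | quasi-polynomial | NP-hard | NP-hard |
| $x\wedge y$ | FP | NP-hard | quasi-polynomial | NP-hard |
| $[x\ne y]$ | FP | NP-hard | NP-hard | NP-hard |
| $z\cdot[x=y]$ | NP-hard | NP-hard | NP-hard | NP-hard |

Table 1: Consequences of Theorems 1–3 and Proposition 10.

Several cases remain open. Theorem 1 does not cover a non-separating language combined with constraints that are not closed. We also have no closure-free classification for finding one CXp, and Example 2 shows that its criterion must differ from that for AXp's.

We do not know whether the quasi-polynomial bound in Theorem 2 can always be made polynomial. That bound also uses the representation of weights by repeated terms: with binary weights, the depth of the search depends on their bit length.

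Finally, the hardness results of Theorems 2 and 3 persist when constraints are allowed. It remains to determine which constraints preserve their easy cases.
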